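\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf THE COST OF A SMALL DECISION LAG IN CONVEX IMPULSE CONTROL OF BROWNIAN MOTION WITH PROPORTIONAL COSTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
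\end{center}

{\footnotesize\noindent{\bf Abstract.} A nondegenerate Brownian motion with drift in $\R^n$ is controlled by impulses over an infinite horizon with discounting. The impulse cost is proportional in each coordinate and has no fixed part. The running cost is smooth and uniformly convex, with bounded Hessian. We prove that a decision lag $\delta$, that is, a minimal waiting time between impulses, raises the optimal cost above that of singular control by $\kappa\,w(x)\,\delta+o(\delta)$. Periodic review with period $\delta$ raises it by $\frac14w(x)\,\delta+o(\delta)$. The function $w>0$ is given explicitly in terms of the singular control problem. The constant $\kappa\approx0.153$ is independent of the dimension and of the data. No regularity of the free boundary is assumed. The main step is to show that, after time zero, the optimal singular control is continuous and does not act at the corners of the free boundary.\par}

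\section{Introduction}

Throughout, $W$ is an $n$-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, and $\{\cF_t\}$ is the augmented filtration that it generates. We study the {\it state process}
\begin{equation}\label{state}
X_t=x+bt+\sigma W_t+\sum_{i\ge1}\xi_i\one_{\{\tau_i\le t\}},\qquad X_{0-}=x,
\end{equation}
where $b\in\R^n$ and $\sigma$ is an invertible matrix. The $\tau_i$ are stopping times. Each {\it impulse} $\xi_i$ is $\cF_{\tau_i}$-measurable, with values in the convex cone generated by a nonempty set of directions $\cE\subseteq\{\pm e_1,\dots,\pm e_n\}$. Thus a coordinate may be controlled in both directions, in one direction, or not at all. A unit push in the direction $\nu\in\cE$ costs $k_\nu>0$. With a discount rate $r>0$, the cost functional is
\begin{equation}\label{cost}
\E\Big[\int_0^\infty e^{-rt}g(X_t)\,dt+\sum_{i\ge1}e^{-r\tau_i}\ell(\xi_i)\Big],\qquad \ell(\xi)=\sum_{\nu\in\cE}k_\nu(\nu\cdot\xi)^+ .
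\end{equation}
For $\delta>0$ we compare three problems: control with a {\it decision lag}, {\it periodic review}, and {\it singular control}.

\medskip
{\bf Problem (L).} Minimize \eqref{cost} subject to $\tau_{i+1}\ge\tau_i+\delta$ for all $i$.

\smallskip
{\bf Problem (P).} Minimize \eqref{cost} subject to $\tau_i=(i-1)\delta$ for all $i$, zero impulses being allowed.

\smallskip
{\bf Problem (S).} Among all families $\eta=(\eta^\nu)_{\nu\in\cE}$ of adapted, right-continuous, nondecreasing processes with $\eta_{0-}=0$, minimize
\[
J(x;\eta)=\E\int_{[0,\infty)}e^{-rt}\big(g(X_t)\,dt+k\cdot d\eta_t\big),\qquad X_t=x+bt+\sigma W_t+\sum_{\nu}\nu\,\eta^\nu_t .
\]

We denote the value functions by $V^L_\delta$, $V^P_\delta$ and $V$. An impulse control is identified with the singular control $\eta^\nu_t=\sum_{\tau_i\le t}(\nu\cdot\xi_i)^+$, so that $V\le V_\delta^L\le V_\delta^P$. We ask how much the lag costs, and how much is gained by choosing the impulse times freely instead of following a calendar.

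\medskip
The theory of impulse control was founded by Bensoussan and Lions \cite{BL}. For problems with delays, see \cite{BE,BP,HH}. Our starting point is the paper of Li and Yong \cite{LY}, who isolated the decision lag, with waiting rules such as the ``$T+1$'' rule of the Chinese stock market in mind. For general diffusions on a finite horizon, they take the elapsed time as a state variable and characterize the value function as a viscosity solution. They also discuss the limit $\delta\to0$, without determining the leading term of the loss. Their impulse cost has a fixed part, which by itself discourages frequent action. We remove the fixed part. The controller would then like to act continuously, and the lag is the only obstacle.

Several related restrictions have been studied. For one-dimensional problems in which action is possible only at Poisson times, the limit to singular control is analyzed by Wang \cite{W} and by Lempa and Saarinen \cite{LS}. Keppo, Reppen and Soner \cite{KRS} compute the loss caused by periodic dividend payments. The effect of a time grid on one-dimensional optimal stopping is described by Chernoff \cite{Ch} and by Dupuis and Wang \cite{DW}. Henningsson, Johannesson and Cervin \cite{HJC} compare a minimal waiting time with periodic control for scalar linear systems. Zhong and Ouyang \cite{ZO} find the first order cost of periodic updating for finite-state jump processes.

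Problem (S) goes back to Menaldi and Taksar \cite{MT}. When several coordinates are controlled, its free boundary has {\it corners}, where two or more gradient constraints are active. Descriptions of optimal singular controls as reflections in general dimension are due to Kruk \cite{K}, for the Euclidean cost, and to Soner and Shreve \cite{SS} and Dianetti and Ferrari \cite{DF}, for one controlled coordinate. The last paper surveys the difficulties of the general case. For coordinatewise costs, Chen and Qian \cite{CQ} recently proved that the value function is $C^{2,\alpha}$. They also show that the free boundary is Lipschitz away from the corners, and up to the corners when $n=2$.

\medskip
In this paper we answer both questions to first order in $\delta$, in every dimension, when $g$ is smooth and uniformly convex with bounded Hessian. Let $\eta$ be optimal for Problem (S), with state $X$, and put
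\begin{equation}\label{w}
\alpha_\nu=-\partial_\nu g-rk_\nu,\qquad w(x)=\sum_{\nu\in\cE}\E\int_{(0,\infty)}e^{-rt}\alpha_\nu(X_t)\,d\eta_t^\nu .
\end{equation}
Here $\alpha_\nu$ is the marginal cost, per unit of time, of postponing a push in the direction $\nu$. For a standard normal variable $\mathsf N$, let $I_m(s)=\E[((\mathsf N-s)^+)^m]$ and
\begin{equation}\label{kappa}
\kappa=\beta^2,\qquad \beta=\min_{s:\ s^2>I_2(s)}\ \frac{s^3+I_3(s)}{3\,(s^2-I_2(s))}.
\end{equation}
Numerically, $\kappa\approx0.153$. Theorem \ref{main} states that, for every $x$, $w(x)>0$ and
\[
V_\delta^L(x)=V(x)+\kappa\,w(x)\,\delta+o(\delta),\qquad V_\delta^P(x)=V(x)+\tfrac14\,w(x)\,\delta+o(\delta).
\]
So, throughout this class of problems, a short decision lag costs the fraction $4\kappa\approx0.61$ of what periodic review costs. To our knowledge, the first expansion is new even for $n=1$, and the second is new for $n\ge2$. For $n=1$, the number $\frac14$ can be anticipated from the variance of the maximum of a Gaussian random walk \cite{JL}.

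Near a smooth piece of the free boundary we use a corrector and relaxed limits, in the spirit of Soner and Touzi \cite{ST}. The corrector depends on the elapsed time, as the value function of \cite{LY} does. The main difficulty lies at the corners. For semimartingale reflected Brownian motion in an orthant, Reiman and Williams \cite{RW} showed that the pushing processes do not charge the corners. We prove this for Problem (S), where the geometry of the corners is unknown, by studying the matrix semimartingale $D^2V(X_t)$.

Section 2 states the main result and collects properties of the value functions. Section 3 treats the corners. Section 4 solves two cell problems and proves the expansions. Section 5 concludes, and two technical lemmas are proved in the appendix.

\section{The Value Functions and the Main Result}

The following assumptions are in force in the rest of the paper.

\medskip\noindent
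{\bf (H1)} The matrix $a=\sigma\sigma^\top$ is positive definite, $r>0$, $\cE\ne\emptyset$, and $k_\nu>0$ for all $\nu\in\cE$.

\smallskip\noindent
{\bf (H2)} $g\in C^\infty(\R^n)$ and $\gamma I\le D^2g\le\Gamma I$ for some constants $0<\gamma\le\Gamma$.

\medskip
Adding a constant, we take $g\ge0$. We write $M[z]=z\cdot Mz$ for a matrix $M$, and $|\eta|=\sum_\nu\eta^\nu$. The letters $C,c$ denote positive constants that may vary. Let $\cH$ be the Hilbert space of progressive processes with norm $\|Z\|^2=\E\int_0^\infty e^{-rt}|Z_t|^2dt$. Put
\[
\cL=\tfrac12\tr(aD^2)+b\cdot D-r,\qquad f=\cL V+g,\qquad v_\nu=k_\nu+\partial_\nu V,\qquad \cO=\{v_\nu>0\ \text{for all }\nu\in\cE\}.
\]
The following facts are standard; see \cite{MT} and \cite[Chapter VIII]{FS}.

\begin{proposition}\label{basic}
{\rm(i)} For every $x$, Problem {\rm(S)} has a unique optimal control $\eta$, with state $X$. The function $V$ is convex and $C^{1,1}$, with $D^2V\le(\Gamma/r)I$. For any control $\tilde\eta$ with state $\tilde X$ started at $y$,
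\begin{equation}\label{convex}
J(y;\tilde\eta)\ge V(x)+DV(x)\cdot(y-x)+\tfrac\gamma2\|\tilde X-X\|^2 .
\end{equation}

{\rm(ii)} For any control of finite cost, the cost incurred on $[0,t]$ plus $e^{-rt}V(\tilde X_t)$ is a submartingale. For the optimal control it is a martingale, closed by the total cost. For a finite stopping time $\tau$, the control $\eta_{\tau+\cdot}-\eta_\tau$ is, given $\cF_\tau$, the optimal control for $X_\tau$.

{\rm(iii)} We have $v_\nu\ge0$, and $f\ge0$ a.e. In $\cO$ the function $V$ is smooth and $f=0$.

{\rm(iv)} The process $p_t=DV(X_t)$ is continuous, $p_0=DV(x)$, and
\begin{equation}\label{p}
e^{-rt}p_t=\E\Big[\int_t^\infty e^{-rs}Dg(X_s)\,ds\,\Big|\,\cF_t\Big].
\end{equation}
The measure $d\eta^\nu$ is carried by $\{t\ge0:v_\nu(X_t)=0\}$.
\end{proposition}

\begin{proof}
We recall the arguments. The functional $J$ is convex in $(x,\eta)$, and $\gamma$-strongly convex in the state as an element of $\cH$. Hence the states of a minimizing sequence converge in $\cH$. Positive and negative variations are lower semicontinuous, so the limit is optimal. An optimal $\eta$ must be the Jordan decomposition of $\sum\nu\eta^\nu$, and is therefore unique. Next,
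\[
V(y)\le J(y;\eta)\le V(x)+(y-x)\cdot\E\int_0^\infty e^{-rt}Dg(X_t)\,dt+\frac{\Gamma}{2r}|y-x|^2 .
\]
Together with convexity, this gives the regularity of $V$ and identifies $DV(x)$. Strong convexity on the segment from $(x,\eta)$ to $(y,\tilde\eta)$ gives \eqref{convex}. Parts (ii) and (iii) are the dynamic programming principle, combined with uniqueness, and the HJB equation. By (ii), the formula for $DV(x)$ yields \eqref{p}, whose right side is continuous in a Brownian filtration. Finally, replace $\eta^\nu$ by $\eta^\nu-h(\eta^\nu\wedge m)$ and let $h\downarrow0$. This gives $\E\int_{[0,\infty)}e^{-rt}v_\nu(X_t)\,d(\eta^\nu\wedge m)\le0$ for every $m>0$.
\end{proof}

From now on, $\eta$ and $X$ without further marks are the optimal control and state for $x$. We call the last assertion of (ii) the Markov property. Let $\cG$ be the set of initial states for which $\eta_0=0$. Then $X_\tau\in\cG$ a.s.\ for every finite stopping time $\tau$. Our main result is as follows.

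\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold, and let $w$ and $\kappa$ be given by \eqref{w} and \eqref{kappa}. For every $x\in\R^n$,
\begin{equation}\label{limits}
\lim_{\delta\downarrow0}\frac{V_\delta^L(x)-V(x)}\delta=\kappa\,w(x),\qquad
\lim_{\delta\downarrow0}\frac{V_\delta^P(x)-V(x)}\delta=\frac14\,w(x).
\end{equation}
Moreover, $0<w\le\Gamma\tr(a)/(2r)$, and
\begin{equation}\label{w2}
w(x)=\frac12\tr\Big[a\Big(\E\int_0^\infty e^{-rt}D^2g(X_t)\,dt-D^2V(x)\Big)\Big],\qquad x\in\cO .
\end{equation}
\end{theorem}

For quadratic $g$, formula \eqref{w2} reads $w=\frac12\tr[a(r^{-1}D^2g-D^2V)]$. The loss in $\cO$ is then determined by the Hessian of $V$ at the initial state.

The proof occupies the rest of the paper. We treat Problems (L) and (P) together, and write $V_\delta$ for either value function. For $\theta\in[0,1]$, let $V_\delta(\theta,x)$ be the value when the first impulse must wait for the time $\theta\delta$. This means $\tau_1\ge\theta\delta$ in Problem (L), and $\tau_i=(\theta+i-1)\delta$ in Problem (P). Thus $V_\delta(x)=V_\delta(0,x)$, and $(1-\theta)\delta$ plays the role of the elapsed time of \cite{LY}.

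\begin{lemma}\label{apriori}
For $\delta\le1$ and $\theta\in[0,1]$, we have $0\le V_\delta(\theta,x)-V(x)\le C\delta(1+|x|^2)$.
\end{lemma}

\begin{proof}
Let $t_j=(\theta+j)\delta$. Put $\tilde\eta=0$ before $t_1$, and $\tilde\eta_t=\delta^{-1}\int_{t_{j-1}}^{t_j}\eta_s\,ds$ for $t\in[t_j,t_{j+1})$, $j\ge1$. This defines impulses that are admissible in both problems. They cost no more than $\eta$ does, because $\tilde\eta\le\eta$. For $t\in[t_j,t_{j+1})$, the state $\tilde X_t$ is the average of $X_s+b(t-s)+\sigma(W_t-W_s)$ over $s\in[t_{j-1},t_j]$. Jensen's inequality and (H2) give
\[
\E g(\tilde X_t)\le\frac1\delta\int_{t_{j-1}}^{t_j}\E\big[g(X_s)+C\delta(1+|X_s|)\big]ds .
\]
Multiply by $e^{-rt}\le e^{-rs}$ and integrate. The interval $[0,t_1)$ contributes at most $C\delta(1+|x|^2)$.
\end{proof}

\begin{lemma}\label{stable}
Suppose that $\eta$ is continuous on $[0,\infty)$. If $y_m\to x$ and $J(y_m;\eta^m)\to V(x)$, then
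\[
\E\sup_{t_0\le t\le T}|\eta^{m,\nu}_t-\eta^\nu_t|\to0\qquad\text{for all $\nu$ and }0<t_0<T .
\]
If $x\in\cG$, one may take $t_0=0$.
\end{lemma}

\begin{proof}
By \eqref{convex} the states converge in $\cH$. So the running costs converge, and therefore so do the control costs $r\E\int e^{-rt}k\cdot\eta^m_t\,dt$. Along any subsequence on which the states converge a.e., lower semicontinuity of the variations gives $\liminf\eta^{m,\nu}\ge\eta^\nu$ a.e. By Scheff\'e's argument, $\eta^m\to\eta$ in $L^1(e^{-rt}dt\otimes\PP)$. Now bound $\eta^{m,\nu}_t$ between its averages over $[t-h,t]$ and $[t,t+h]$, and let $m\to\infty$ and then $h\downarrow0$. If $x\in\cG$, extend all controls by zero to $t<0$; then $\eta$ remains continuous.
\end{proof}

The next two lemmas are proved in the appendix. A point of $\partial\cO$ at which exactly one $v_\nu$ vanishes is called a {\it face point} with direction $\nu$.

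\begin{lemma}\label{occupation}
We have $X_t\in\cO$ for a.e.\ $(t,\omega)$. In particular, a.s., $X_t\in\overline\cO$ for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{face}
Let $x_0$ be a face point with direction $\nu$, and let $\eps\in(0,1)$. Then $\alpha_\nu(x_0)>0$. There are an open ball $N$ about $x_0$ and a smooth function $d$ on $\R^n$, with bounded derivatives and $\partial_\nu d=1$, that have the following properties. First, $N\cap\cO=N\cap\{d>0\}$, and $v_\mu\ge c$ in $N$ for $\mu\neq\nu$. Second, the functions
\[
\varsigma=|\sigma^\top Dd|,\qquad \bar\alpha(x)=\alpha_\nu(x-d(x)\nu),
\]
which are constant in the direction $\nu$, are positive on $\overline N$, and a.e.\ in $N$
\begin{equation}\label{chart}
|f-\bar\alpha d^-|\le\eps\bar\alpha d^-,\qquad \big|v_\nu-\bar\alpha(d^+/\varsigma)^2\big|\le\eps\bar\alpha(d^+/\varsigma)^2 .
\end{equation}
\end{lemma}

We call such a ball an {\it $\eps$-chart}.

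\section{The Optimal Singular Control at the Corners}

\begin{theorem}\label{corner}
Let {\rm(H1)--(H2)} hold and $x\in\R^n$. Almost surely, $\eta$ has no jumps at positive times, and on $(0,\infty)$ each measure $d\eta^\nu$ is carried by the times at which $X_t$ is a face point with direction $\nu$.
\end{theorem}

By Lemma \ref{occupation}, the set $\mathbb D=\{t:\PP(X_t\in\cO)=1\}$ has full measure. By the Markov property at small times in $\mathbb D$, we may assume that $x\in\cO$. Put $Y^\nu=v_\nu(X)$, $G=D^2g(X)$ and
\[
\cZ_\nu=\{t:Y^\nu_t=0\},\qquad \cZ_j=\bigcup_{\nu\in\cE\cap\{\pm e_j\}}\cZ_\nu,\qquad \cZ=\bigcup_j\cZ_j,\qquad \cC=\bigcup_{i\ne j}(\cZ_i\cap\cZ_j).
\]
These random sets are closed, predictable and Lebesgue-null, and they do not contain $0$. Opposite directions are never active together, since $v_\nu+v_{-\nu}=k_\nu+k_{-\nu}$. So $\cC$ is the set of {\it corner times}.

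Every local martingale is a Brownian integral. Hence, for a semimartingale $S$ and a predictable set $B\subseteq\cZ$, the expression $\one_B\,dS$ is a signed random measure. The Tanaka--Meyer formula gives the following comparison principle, for any stopping time $\tau$:
\begin{equation}\label{tanaka}
S\ge0\text{ on }[0,\tau),\quad S_-=0\text{ on }B\cap(0,\tau)\qquad\Longrightarrow\qquad \one_{B\cap(0,\tau)}\,dS\ge0 .
\end{equation}

The idea of the proof is that $\sum\alpha_\nu\,d\eta^\nu$ is a trace of the singular part $d\Lambda$ of $D^2V(X_t)$. We construct $\Lambda$ and show in two steps that it does not charge $\cC$.

\begin{lemma}\label{hessian}
There is a bounded, positive semidefinite, c\`adl\`ag semimartingale $M$ such that $M_t=D^2V(X_t)$ for $t\notin\cZ$ and
\begin{equation}\label{M}
d(e^{-rt}M_t)=e^{-rt}(-G_t\,dt+d\Lambda_t)+d(\text{uniformly integrable martingale}).
\end{equation}
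Here $d\Lambda$ is a positive semidefinite matrix measure carried by $\cZ$. Moreover:

{\rm(i)} For a stopping time $\tau$, on the event $\{\tau\in\cZ_j\}$, the quantity $h^{-2}\int_\tau^{\tau+h}|M_te_j|^2dt$ is bounded in probability as $h\downarrow0$.

{\rm(ii)} Almost surely, $M_te_j=M_{t-}e_j=0$ for all $t\in\cZ_j$, and $\alpha_\nu(X_t)\ge0$ for all $t\in\cZ_\nu$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{basic}(ii) to the same control $\eta$ started at $x$ and at $x\pm hz$. Taking second differences and using dominated convergence, we get
\[
D^2V(x)[z]\le\E\Big[\int_0^te^{-rs}G_s[z]\,ds+e^{-rt}D^2V(X_t)[z]\Big],\qquad t\in\mathbb D .
\]
By the Markov property, the process in brackets is a bounded submartingale indexed by $\mathbb D$. We define $M$ by right limits along a countable dense subset of $\mathbb D$. The Doob--Meyer decomposition gives \eqref{M}. Off $\cZ$ the control is locally constant, and $\cL D^2V+D^2g=0$ in $\cO$. So $d\Lambda=0$ there, by It\^o's formula. In the same way, \eqref{p} and It\^o's formula off the null set $\cZ$ give
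\[
dY^\nu=\big(rY^\nu+\alpha_\nu(X)\big)dt+(M\nu)\cdot\sigma\,dW .
\]

Let $\tau\in\cZ_\nu$ and $N_h=\int_\tau^{\tau+h}(M\nu)\cdot\sigma\,dW$. Since $Y^\nu\ge0=Y^\nu_\tau$, we have $N_h\ge-Kh$ for $h\le1$, with a finite random $K$. Write $N$ as a time-changed Brownian motion. If $K\le K_0$ and $\langle N\rangle_h>mh^2$, this Brownian motion stays above $-K_0h$ up to time $mh^2$. That event has probability at most $K_0/\sqrt m$, which proves (i).

By (i) and right continuity, $M_\tau\nu=0$. If $\alpha_\nu(X_\tau)<0$, then $N_h>0$ for all small $h>0$, which has probability zero for a continuous local martingale. The optional section theorem extends both statements to all $t\in\cZ_\nu$. Finally, $0\le M_{t-}\le M_t$ gives $M_{t-}\nu=0$.
\end{proof}

We next differentiate the optimal state, in a weak sense, with respect to $x$.

\begin{lemma}\label{derivative}
For each unit vector $z$ there is a process $Z=z+\zeta\in\cH$ with the following properties.

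{\rm(i)} $\gamma\|Z\|^2\le M_0[z]$.

{\rm(ii)} The coordinate $\zeta^j$ is a.e.\ constant on each component of $[0,\infty)\setminus\cZ_j$, and zero on the first one.

{\rm(iii)} The continuous process $Q$ defined by $e^{-rt}Q_t=\E[\int_t^\infty e^{-rs}G_sZ_s\,ds\,|\,\cF_t]$ satisfies $Q=MZ$ a.e., and $Q^j=0$ on $\cZ_j$.
\end{lemma}

\begin{proof}
Let $X^h$ be the optimal state for $x+hz$, and let $p^h=DV(X^h)$. By \eqref{convex}, $Z^h=(X^h-X)/h$ satisfies $\limsup_{h\downarrow0}\gamma\|Z^h\|^2\le M_0[z]$. Let $Z$ be a weak limit along a sequence. Then (i) holds.

By \eqref{p} and Doob's inequality, $p^h\to p$ locally uniformly in probability. Fix rationals $0\le s<t$. On the event $\{\cZ_j\cap[s,t]=\emptyset\}$, outside a set of vanishing probability, neither control acts on the $j$th coordinate during $[s,t]$. The $j$th coordinate of $Z^h-z$ is then constant on $[s,t]$, and zero if $s=0$. This passes to the weak limit and gives (ii).

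We have $(Dg(X^h)-Dg(X))/h=G^hZ^h$ and $(p^h-p)/h=M^hZ^h$ with bounded matrices $G^h\to G$ and $M^h\to M$ in measure. For $M^h$ we use that $DV$ is Lipschitz, and smooth near $X_t$ for a.e.\ $(t,\omega)$. The map $\psi\mapsto\E[\int_t^\infty e^{-r(s-t)}\psi_s\,ds\,|\,\cF_t]$ is bounded on $\cH$. Taking weak limits in \eqref{p} gives $Q=MZ$. For a stopping time $\tau$, on $\{\tau\in\cZ_j\}$,
\[
\frac1h\int_\tau^{\tau+h}|Q^j_t|\,dt\le\Big(\frac1{h^2}\int_\tau^{\tau+h}|M_te_j|^2dt\Big)^{1/2}\Big(\int_\tau^{\tau+h}|Z_t|^2dt\Big)^{1/2}\to0
\]
in probability, by Lemma \ref{hessian}(i). Hence $Q^j_\tau=0$, and the section theorem applies.
\end{proof}

Let $T_j(t)=\inf(\cZ_j\cap(t,\infty))$ and $L_j(t)=\sup(\cZ_j\cap[0,t])$, with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. For a progressive $\psi\ge0$ with $\E\int_0^\infty e^{-rs}\psi_s\,ds<\infty$, put
\[
\Phi^{j,\psi}_t=\E\Big[\int_t^{T_j(t)}e^{-rs}\psi_s\,ds\,\Big|\,\cF_t\Big].
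\]
Up to an absolutely continuous term, this is the optional projection of the right-continuous increasing process $t\mapsto\int_0^{T_j(t)}e^{-rs}\psi_s\,ds$. The Stieltjes measure of that process is the image of $e^{-rs}\psi_s\,ds$ under $L_j$. Passing to its dual predictable projection, we see that $\Phi^{j,\psi}$ is a semimartingale and that, for predictable $B\subseteq\cZ_j$,
\begin{equation}\label{Phi}
\one_B\,d\Phi^{j,\psi}\ge0,\qquad \E\int\one_B\,d\Phi^{j,\psi}=\E\int_0^\infty e^{-rs}\psi_s\one_B(L_j(s))\,ds,\qquad \Phi^{j,\psi}_-=0\ \text{ on }\cZ_j .
\end{equation}
The last identity holds because $T_j(t-)=t$ on the predictable set $\cZ_j$, and the left limit of an optional projection is the predictable projection of the left limit.

Lemma \ref{derivative}(i)--(ii) gives the first inequality below at $t=0$. Optional stopping in \eqref{M} at $T_j(0)$, with Lemma \ref{hessian}(ii), gives the second. By the Markov property and right continuity, both hold for all $t$:
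\begin{equation}\label{compare}
\gamma\sum_jz_j^2\,\Phi^{j,1}_t\le e^{-rt}M_t[z],\qquad e^{-rt}M_t[e_j]\le\Gamma\,\Phi_t^{j,1}.
\end{equation}
Since $x\in\cO$ is arbitrary, it follows that
\begin{equation}\label{diag}
D^2V[z]\ge\frac\gamma\Gamma\sum_jz_j^2\,\partial_{jj}V,\qquad \partial_{jj}V>0\qquad\text{in }\cO .
\end{equation}

\begin{lemma}\label{diagonal}
The measure $d\Lambda[e_j]$ does not charge $\cZ_j\cap\cC$. Almost surely, no component of $[0,\infty)\setminus\cZ_j$ has its left endpoint in $\cC$.
\end{lemma}

\begin{proof}
Take $\nu,\mu\in\cE$ on different axes, with $\nu=\pm e_j$. We use one of the two maps
\[
\text{(a)}\quad\Psi=(Dv_\nu,Dv_\mu,v_\nu,v_\mu,\alpha_\mu),\qquad\qquad\text{(b)}\quad\Psi=(Dv_\nu,Dv_\mu,v_\nu,v_\mu).
\]
Both are smooth and nonzero in $\cO$. Let $\Pi$ be the orthogonal projection onto $\Psi^\perp$.

\smallskip
{\it Step 1.} Let $K\subseteq\cO$ be bounded, and in case (b) assume $\inf_K|\alpha_\mu|>0$. We claim that for each $\eps>0$ there is $c>0$ such that, on $K$,
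\begin{equation}\label{angle}
|\Psi|\le c,\quad \partial_{\nu\nu}V\ge\eps|\Psi|\qquad\Longrightarrow\qquad|\Pi D\Psi|\ge c|D\Psi| .
\end{equation}
Otherwise there is a sequence in $K$ along which $\Psi\to0$, $\partial_{\nu\nu}V\ge\eps|\Psi|$, and
\[
\Psi/|\Psi|\to q,\qquad D\Psi/|D\Psi|\to qs^\top
\]
for some unit vectors $q$ and $s$. The Hessians $D^2v_\nu$ and $D^2v_\mu$ are symmetric. So the first two blocks of $q$ have the form $\lambda_1s$ and $\lambda_2s$. Put $s_1=s\cdot\nu$ and $s_2=s\cdot\mu$. In the basis $(\nu,\mu)$, the corresponding $2\times2$ block of $D^2V/|\Psi|$ converges to the matrix $(\lambda_is_l)_{i,l=1,2}$, and $\lambda_1s_1\ge\eps$. This matrix is symmetric and singular. By \eqref{diag}, it dominates a positive multiple of its diagonal. Hence its other three entries vanish, so $s_2=0$ and $\lambda_2=0$.

For $\iota=\nu,\mu$ we have
\[
\tfrac12\tr(aD^2v_\iota)=\alpha_\iota+rv_\iota-b\cdot Dv_\iota=\alpha_\iota+o(1).
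\]
Thus $\tr(aD^2v_\nu)$ is bounded, while $\tr(aD^2v_\nu)/|D\Psi|\to\lambda_1a[s]\ne0$. So $|D\Psi|$ is bounded along the sequence. In case (a), $s_2=0$ now gives $\partial_\mu\alpha_\mu\to0$, contradicting $\partial_\mu\alpha_\mu\le-\gamma$. In case (b), $\lambda_2=0$ gives $D^2v_\mu\to0$, hence $\alpha_\mu\to0$, again a contradiction. This proves \eqref{angle}.

\smallskip
{\it Step 2.} Let $\Xi$ be the semimartingale $(M\nu,M\mu,Y^\nu,Y^\mu)$, with the further component $\alpha_\mu(X)$ in case (a). It equals $\Psi(X)$ off $\cZ$. Its diffusion coefficient is $\Sigma=D\Psi(X)\sigma$ a.e., and its jumps are locally summable. Let $U=M[\nu]$. Up to sign this is a coordinate of $\Xi$, which we write as $U=u(\Xi)$.

Fix a compact interval $I$. The function $(|\cdot|^2+h^2)^{1/2}$ is convex, with gradient bounded by one. By It\^o's formula for this function,
\[
\int_I\frac{h^2|\Sigma|^2+|\Xi|^2|\Pi\Sigma|^2}{(|\Xi|^2+h^2)^{3/2}}\,dt
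\]
is bounded in probability as $h\downarrow0$. In particular $\int_I|\Pi\Sigma|^2/|\Xi|\,dt<\infty$ a.s. Therefore
\[
A_h=\frac1h\int_I\one_{\{|\Xi|\le h\}}|\Sigma|^2dt\ \text{ is bounded in probability},\qquad B_h=\frac1h\int_I\one_{\{|\Xi|\le h\}}|\Pi\Sigma|^2dt\to0\ \text{ a.s.}
\]

Now apply It\^o's formula on $I$ to $u(\Xi)\,\phi(|\Xi|/h)$, where $\phi$ is smooth, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$. This function of $\Xi$ is $O(h)$. Its gradient is bounded, equals $Du$ at the origin, and tends to zero elsewhere. So the first order term tends in probability to $\int_I\one_{\{\Xi_-=0\}}\,dU$. The jump correction tends to $-\sum\one_{\{\Xi_-=0\}}\Delta U$, which is zero by Lemma \ref{hessian}(ii).

The diffusion coefficient of $U$ has norm at most $(U/|\Xi|)|\Sigma|+|\Pi\Sigma|$. Hence the second order term is bounded by
\[
\frac Ch\int_I\one_{\{|\Xi|\le h\}}\Big(\frac U{|\Xi|}|\Sigma|^2+|\Pi\Sigma|\,|\Sigma|\Big)dt\ \le\ C\eps A_h+C(1+c^{-1})(A_hB_h)^{1/2}
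\]
for $h\le c$. Here we used \eqref{angle} path by path, so $c$ is random, and in case (b) we restrict to the event $\{\inf_I|\alpha_\mu(X)|>0\}$. Letting $h\downarrow0$ and then $\eps\downarrow0$, we obtain
\[
\int_I\one_{\{\Xi_-=0\}}\,d\Lambda[e_j]=\int_I\one_{\{\Xi_-=0\}}\,dU=0 .
\]

\smallskip
{\it Step 3.} By Lemma \ref{hessian}(ii), case (a) covers the times in $\cZ_\nu\cap\cZ_\mu$ at which $\alpha_\mu(X_-)=0$. Case (b), applied to all rational intervals, covers the remaining ones except for jump times of $X$. These are countable, and $d\Lambda[e_j]$ has no atoms on $\cZ_j$. This proves the first assertion.

Put $B=\cZ_j\cap\cC$ and apply \eqref{tanaka} to $S=e^{-rt}M[e_j]-\gamma\Phi^{j,1}$, which is nonnegative by \eqref{compare}. We get $\one_B\,d\Phi^{j,1}=0$. The second assertion now follows from \eqref{Phi}.
\end{proof}

The preceding lemma controls $\Lambda$ only in the directions of the active constraints. The next one deals with all directions.

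\begin{lemma}\label{full}
The measure $d\Lambda$ does not charge $\cC$.
\end{lemma}

\begin{proof}
Fix a unit vector $z$ and a set $\mathcal J$ of at least two coordinates. Let $B=\bigcap_{j\in\mathcal J}\cZ_j$ and $\tau=\min_{j\notin\mathcal J}T_j(0)$, with $\min\emptyset=\infty$. Take $Z=z+\zeta$ and $Q$ from Lemma \ref{derivative}, and put $\psi=1+|Z|^2$. Since $Q=MZ$,
\[
M[z]-z\cdot Q=M[\zeta]-\zeta\cdot Q\qquad\text{a.e.}
\]
By \eqref{compare}, $e^{-rt}M_t[\zeta_t]\le n\Gamma\sum_j(\zeta_t^j)^2\Phi_t^{j,1}$. Since $Q^j=0$ on $\cZ_j$, optional stopping gives $e^{-rt}|Q_t^j|\le\Gamma\Phi_t^{j,|Z|}$. The variable $\zeta^j_t$ is $\cF_t$-measurable, and $\zeta^j$ is constant on $(t,T_j(t))$. So it can be moved inside the integrals that define the $\Phi$'s. Also $\zeta^j=0$ on $[0,\tau)$ for $j\notin\mathcal J$. Consequently
\[
e^{-rt}\big|M_t[z]-z\cdot Q_t\big|\le C\sum_{j\in\mathcal J}\Phi_t^{j,\psi}
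\]
for a.e.\ $t<\tau$, and then for all $t<\tau$ by right continuity.

By \eqref{Phi}, the left limit of the right side vanishes on $B$. So \eqref{tanaka} applies to
\[
S=C\sum_{j\in\mathcal J}\Phi^{j,\psi}-e^{-rt}\big(M[z]-z\cdot Q\big).
\]
Lemma \ref{diagonal} and \eqref{Phi} give $\one_B\,d\Phi^{j,\psi}=0$ for $j\in\mathcal J$. Also $\one_B\,dQ=0$, because the drift of $Q$ is absolutely continuous. Hence $d\Lambda[z]$ does not charge $B\cap(0,\tau)$.

Finally, restart the argument at each time $s$ of a countable dense subset of $\mathbb D$. A corner time whose set of active coordinates is exactly $\mathcal J$ lies in $(s,\min_{j\notin\mathcal J}T_j(s))$ for one such $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corner}]
Since $f=0$ in $\cO$, we have $\frac12\tr(aM)=rV(X)-b\cdot p-g(X)$ at all times. We compare the differentials of the two sides on $\cZ$. There $dp=0$, and $dV(X)=-k\cdot d\eta$ by Proposition \ref{basic}(ii). With the superscript $c$ denoting continuous parts, (H2) gives
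\begin{equation}\label{trace}
\tfrac12\tr(a\,d\Lambda^c)=\sum_\nu\alpha_\nu(X)\,d\eta^{\nu,c},\qquad
\tfrac12\tr(a\,\Delta\Lambda)\ge\sum_\nu\alpha_\nu(X)\,\Delta\eta^\nu+\tfrac\gamma2|\Delta X|^2 .
\end{equation}
All terms on the right are nonnegative, by Lemma \ref{hessian}(ii). Lemma \ref{full} therefore shows that $X$ does not jump on $\cC$, and that $\alpha_\nu(X)\,d\eta^\nu=0$ on $\cC$.

A jump at another time would lead from a face point $y$, with some direction $\nu$, to a point $y+s\nu$ with $s>0$ at which $v_\nu=0$. This is excluded by Lemma \ref{face}, as $v_\nu$ is nondecreasing in the direction $\nu$. So $X$ and $\eta$ are continuous.

It remains to exclude pushing at corner times where $\alpha_\nu(X)=0$. Let $B=\cZ_\nu\cap\cC$ and $S=\alpha_\nu(X)^-$. This continuous semimartingale vanishes on $\cZ_\nu$. Let $l_t$ be its last zero before $t$. By Lemma \ref{diagonal}, no excursion of $S$ starts in $B$, so $\one_B(l_t)S_t\equiv0$. The balayage formula \cite[Section VI.4]{RY} states that $d(\one_B(l_t)S_t)=\one_B(l_t)\,dS_t$. Since $l_t=t$ for all but countably many $t\in B$, we get $\one_B\,dS=0$.

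Applying \eqref{tanaka} to $\alpha_\nu(X)^+$, we conclude that
\[
0\le d\alpha_\nu(X)=-\sum_\mu(\nu\cdot G\mu)\,d\eta^\mu\qquad\text{on }B\cap\{\alpha_\nu(X)=0\}.
\]
Write $d\eta^\mu=\rho_\mu\,d|\eta|$ and $\bar z=\sum_\mu\rho_\mu\mu$. At $d|\eta|$-a.e.\ corner time, we have $\nu\cdot G\bar z\le0$ for every $\nu$ with $\rho_\nu>0$. Hence $G[\bar z]\le0$ and $\bar z=0$. But the active directions are linearly independent and $\sum\rho_\mu=1$, so $\bar z\neq0$. Thus $d|\eta|$ does not charge $\cC$.
\end{proof}

\begin{proof}[Proof of the assertions on $w$ in Theorem \ref{main}]
For $x\in\cO$, there are no jumps, and \eqref{trace} gives $w(x)=\frac12\E\int e^{-rt}\tr(a\,d\Lambda)$. Then \eqref{M} gives \eqref{w2} and the upper bound. The bound extends to all $x$ by the Markov property at small times in $\mathbb D$.

Suppose that $w(x)=0$. Since $\alpha_\nu>0$ at face points with direction $\nu$, the control $\eta$ is constant on $[0,\infty)$. Then $X_1$ has full support, and \eqref{p} shows that $DV$ is the gradient of the uniformly convex function $J(\cdot\,;0)$. This contradicts $v_\nu\ge0$.
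\end{proof}

\section{Cell Problems and the First Order Expansion}

Let $\lambda=\kappa$ for Problem (L), and $\lambda=\frac14$ for Problem (P). Near a face point, on the time scale $\delta$ and the space scale $\sqrt\delta$, the problem becomes one-dimensional. The next lemma solves these limiting problems. We write $P_\theta F(y)=\E F(y+\sqrt\theta\,\mathsf N)$.

\begin{lemma}\label{cell}
For each of the two problems there are $F\in C^{1,1}_{\rm loc}(\R)$ and $z_*\in\R$ such that the functions
\[
A(y)=\tfrac13y^3-\lambda y+F(y),\qquad B(z)=\tfrac13z^3-\lambda z+P_1F(z)
\]
have the following properties.

{\rm(i)} $A$ is constant near $-\infty$, and $F,F',F''$ are $O(e^{-cy})$ as $y\to+\infty$.

{\rm(ii)} $A(y)\le B(z)$ whenever $y\le z$.

{\rm(iii)} For Problem {\rm(L)}, $F$ is convex and vanishes on $[-\beta,\infty)$, $z_*>-\beta$, and $A(y)=B(z_*)$ for $y\le-\beta$. For Problem {\rm(P)}, $A(y)=B(y\vee z_*)$ for all $y$.
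\end{lemma}

\begin{proof}
{\it Problem {\rm(L)}.} By Jensen's inequality, $s^3+I_3(s)>0$ for all $s$, and $\{s^2>I_2(s)\}=(s_0,\infty)$ with $s_0>0$. The ratio in \eqref{kappa} tends to infinity at both ends of this interval. Let $s_*$ be a minimizer, and put
\[
z_*=s_*-\beta,\qquad F(y)=\tfrac13\big((y+\beta)^-\big)^3+\beta\big((y+\beta)^-\big)^2 .
\]
A direct computation gives
\[
A(s-\beta)=\tfrac23\beta^3+\tfrac13(s^+)^3-\beta(s^+)^2,\qquad
B(s-\beta)=\tfrac23\beta^3+\tfrac13\big(s^3+I_3(s)\big)-\beta\big(s^2-I_2(s)\big).
\]
By \eqref{kappa}, $B\ge\frac23\beta^3=B(z_*)$. This gives (i) and (iii). If $y\le2\beta$, then $A(y)\le\frac23\beta^3\le B(z)$. If $2\beta<y\le z$, then $A(y)\le A(z)\le B(z)$, because $F$ is convex.

\smallskip
{\it Problem {\rm(P)}.} The construction is that of Chernoff's stopping problem \cite{Ch}. Let $H$ be the size of the first descending ladder step of the standard Gaussian random walk. It has a density and exponential moments; see \cite{CP}. Let $O$ be the limiting overshoot, with density $\PP(H>u)/\E H$ on $u>0$. The Wiener--Hopf identity $|1-\E e^{itH}|^2=1-e^{-t^2/2}$ \cite[Chapter XVIII]{Fe} gives
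\[
|\E e^{itO}|^2=\frac{1-e^{-t^2/2}}{t^2(\E H)^2}=1-\frac{t^2}4+o(t^2),
\]
so $O$ has variance $\frac14$. Put $z_*=\E O=\E H^2/(2\E H)$.

Start the walk at $y$, stop it at the first time $j\ge0$ at which it is at most $z_*$, and let $U(y)$ be the expected square of its final position. Let $m$ be the renewal measure of $H$. Summing over the ladder steps gives
\[
U(y)-y^2=-2\E H\int(y-z_*-u)^+\,m(du).
\]
So $U(y)-y^2$ is locally Lipschitz, nonincreasing, and zero for $y\le z_*$. Also $P_1U=U$ on $(z_*,\infty)$, and by continuity at $z_*$.

By Stone's theorem \cite{St}, the total variation of $m(du)-du/\E H$ on $[u,\infty)$ decays exponentially. Therefore $U(y)=\E(z_*-O)^2+O(e^{-cy})=\frac14+O(e^{-cy})$. From $U=P_1U$ we get $U'=O(e^{-cy})$.

Put $F(y)=\int_y^\infty(U-\frac14)$. Then (i) holds, $A$ is constant on $(-\infty,z_*]$, and $A=B$ on $[z_*,\infty)$. Finally, $B'(z)=z^2-P_1U(z)=-1-P_1(U-y^2)(z)$ is nondecreasing and vanishes at $z_*$. Hence $A(y)=B(y\vee z_*)=\min_{z\ge y}B(z)$.
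\end{proof}

Numerically, $\beta\approx0.391$ and $z_*\approx0.556$ in Problem (L). In Problem (P), $z_*=-\zeta(\frac12)/\sqrt{2\pi}\approx0.583$, where $\zeta$ is the Riemann zeta function \cite{CP}.

In a chart with direction $\nu$, put $y=d/(\varsigma\sqrt\delta)$. We define the {\it threshold rule} as follows. In Problem (L), whenever an impulse is allowed and $y\le-\beta$, push in the direction $\nu$ to the level $y=z_*$. In Problem (P), at each review date, push in the direction $\nu$ to the level $y\vee z_*$.

Consider an admissible impulse control $\eta^\delta$ of finite cost, with state $X^\delta$ started at $x'$. Let $\theta_t\delta$ be the time that remains before the next impulse is allowed. Between impulses $\theta_t$ decreases at the rate $1/\delta$ until it reaches $0$, and at each $\tau_i$ it jumps from $0$ to $1$. Define the {\it regret} on a set of times $I$ by
\[
\cR(I)=\int_Ie^{-rt}f(X_t^\delta)\,dt+\sum_{\tau_i\in I}e^{-r\tau_i}\big[\ell(\xi_i)+V(X^\delta_{\tau_i})-V(X^\delta_{\tau_i-})\big].
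\]
This is a nonnegative measure. By the It\^o--Krylov formula, for a bounded stopping time $\tau$,
\begin{equation}\label{regret}
\E\big[\text{cost on }[0,\tau)+e^{-r\tau}V(X^\delta_{\tau-})\big]=V(x')+\E\cR([0,\tau)).
\end{equation}
Since $X^\delta\in\cH$, it follows that $J(x';\eta^\delta)=V(x')+\E\cR([0,\infty))$.

\begin{lemma}\label{local}
Let $N$ be an $\eps$-chart with direction $\nu$, and let $\tau\le\tau'$ be bounded stopping times. Suppose that for all $t\in[\tau,\tau')$ the coordinate box with opposite vertices $X^\delta_{t-}$ and $X^\delta_t$ lies in $N$. Put
\begin{align*}
\mathsf I_\delta&=\E\int_{[\tau,\tau')}e^{-rt}\bar\alpha(X_t^\delta)\,d\eta^{\delta,\nu}_t,\\
\mathsf E_\delta&=\E\Big[\one_{\{\tau<\tau'\}}\big(\sqrt\delta+d^-(X^\delta_{\tau-})+d^-(X^\delta_{\tau'-})\big)+\int_\tau^{\tau'}e^{-c\,d^+(X_t^\delta)/\sqrt\delta}\,dt\Big].
\end{align*}
For small $\delta$, with constants that depend on the chart but not on the control,
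\begin{equation}\label{lower}
(1-\eps)^{-1}\E\cR([\tau,\tau'))\ge\delta\,(\lambda\mathsf I_\delta-C\mathsf E_\delta).
\end{equation}
If the threshold rule is used on $[\tau,\tau')$, then also
\begin{equation}\label{upper}
(1+\eps)^{-1}\E\cR([\tau,\tau'))\le\delta\,(\lambda\mathsf I_\delta+C\mathsf E_\delta).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\chi(\theta,y)=P_\theta F(y)-\tfrac13(y^-)^3,\qquad u(\theta,x)=\delta^{3/2}\,\bar\alpha\varsigma\,\chi\Big(\theta,\frac{d}{\varsigma\sqrt\delta}\Big).
\]
By Lemma \ref{cell}(i), as $y\to-\infty$ the function $\chi$ equals $(\lambda-\theta)y$ plus a constant, up to an error that is exponentially small together with two $y$-derivatives. As $y\to+\infty$, $\chi$ and these derivatives are exponentially small. Hence, uniformly in $\theta\in[0,1]$,
\[
|\chi|\le C(1+y^-)e^{-cy^+},\qquad|\chi_y|+|y\chi_{yy}|\le Ce^{-cy^+}.
\]
In $N$ this gives $|u|\le C\delta(\sqrt\delta+d^-)$ and $|D_xu|\le C\delta$.

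We first consider the motion between impulses. We have $\frac12\chi_{yy}+y^-=\frac12(P_\theta F)''$, and this equals $\chi_\theta$ for $\theta>0$. Also $|\sigma^\top D(d/\varsigma)|^2=1+O(|d|)$. Therefore
\begin{equation}\label{drift}
\bar\alpha d^-+\cL u-\delta^{-1}\one_{\{\theta>0\}}u_\theta=\tfrac12\sqrt\delta\,\bar\alpha\varsigma F''(y)\one_{\{\theta=0\}}+O\big(\delta e^{-cy^+}\big).
\end{equation}
In Problem (P), the first term on the right vanishes for a.e.\ $t$. In Problem (L) it is nonnegative, and it vanishes under the threshold rule.

Now consider an impulse. Split it into moves along the coordinate directions, with the move in the direction $\nu$, of length $h\ge0$, placed last. The regret of a move in a direction $\mu$ is the integral of $v_\mu$ along it. For $\mu\ne\nu$ we have $v_\mu\ge c$. For small $\delta$, the regret of such a move therefore exceeds the absolute change in $u(0,\cdot)$.

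Suppose that the last move leads from the level $y$ to the level $z=y+h/(\varsigma\sqrt\delta)$. Add the integral of $\bar\alpha(d^+/\varsigma)^2$ along this move to the change in $u$, including the reset of $\theta$ from $0$ to $1$. The sum is
\begin{equation}\label{jump}
\delta^{3/2}\bar\alpha\varsigma\Big[\frac{z^3-y^3}3+P_1F(z)-F(y)\Big]=\lambda\delta\bar\alpha h+\delta^{3/2}\bar\alpha\varsigma\,\big[B(z)-A(y)\big].
\end{equation}
By Lemma \ref{cell}, the last term is nonnegative, and it is zero under the threshold rule.

Apply the It\^o--Krylov formula to $e^{-rt}u(\theta_t,X^\delta_t)$ on $[\tau,\tau')$. Then \eqref{drift}, \eqref{jump} and \eqref{chart} give both inequalities.
\end{proof}

We will use this lemma as follows. The optimal state $X$ stays in a compact subset of $N$ between two bounded stopping times $\tau\le\tau'$. We have $X^\delta\to X$ and $\eta^\delta\to\eta$, uniformly in time and in $L^1$, on an interval containing these times. The stopping times used for $X^\delta$ agree with $\tau,\tau'$ with probability tending to one. Then $\mathsf E_\delta\to0$, by Lemma \ref{occupation}. Since $\eta$ is continuous and $\bar\alpha=\alpha_\nu$ on $\{d=0\}$, we also have
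\begin{equation}\label{Ilimit}
\mathsf I_\delta\to\E\int_\tau^{\tau'}e^{-rt}\alpha_\nu(X_t)\,d\eta_t^\nu .
\end{equation}

For the upper bound we introduce the upper semicontinuous function
\[
\overline w(x)=\limsup_{\delta\downarrow0,\ x'\to x}\ \sup_{\theta\in[0,1]}\frac{V_\delta(\theta,x')-V(x')}\delta .
\]
By Lemma \ref{apriori}, $0\le\overline w(x)\le C(1+|x|^2)$.

\begin{lemma}\label{steps}
Let $x\in\cG$, and let $\tau$ be a bounded stopping time.

{\rm(i)} If $|X|\le R$ on $[0,\tau]$, then $\overline w(x)\le\E\big[C_R|\eta|_\tau+e^{-r\tau}\overline w(X_\tau)\big]$, where $C_R$ does not depend on $x$ or $\tau$.

{\rm(ii)} If $X$ stays on $[0,\tau]$ in a compact subset of an $\eps$-chart with direction $\nu$, then
\[
\overline w(x)\le\E\Big[(1+\eps)\lambda\int_0^\tau e^{-rt}\alpha_\nu(X_t)\,d\eta^\nu_t+e^{-r\tau}\overline w(X_\tau)\Big].
\]
\end{lemma}

\begin{proof}
Take a sequence of triples $(\delta,x',\theta)$ that realizes $\overline w(x)$. Use an admissible control before a bounded stopping time $\tau^\delta$, wait until an impulse is allowed, and then continue almost optimally. The continuation can be selected on a countable partition of $\R^n$, because costs and values are continuous in the state. By \eqref{regret},
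\begin{equation}\label{dpp}
V_\delta(\theta,x')-V(x')\le\E\Big[\cR([0,\tau^\delta))+e^{-r\tau^\delta}\big(V_\delta(\theta_{\tau^\delta-},X^\delta_{\tau^\delta-})-V(X^\delta_{\tau^\delta-})\big)\Big].
\end{equation}
In both constructions below, $X^\delta_{\tau^\delta-}$ is bounded and tends to $X_\tau$ in probability, and $\PP(\tau^\delta=\tau)\to1$. By Lemma \ref{apriori} and Fatou's lemma, the upper limit of the second term divided by $\delta$ is at most $\E[e^{-r\tau}\overline w(X_\tau)]$. It remains to estimate the regret.

\smallskip
(i) Let $\eta'$ and $X'$ be optimal for $x'$. At each time $(\theta+j)\delta$, $j\ge0$, execute the part of $\eta'$ that is still outstanding. The resulting control satisfies $\eta'_{t-\delta}\le\eta^\delta_t\le\eta'_t$; netting opposite pushes only lowers its cost. By Lemma \ref{stable} and Theorem \ref{corner}, $X'$ and $X^\delta$ tend to $X$ locally uniformly in probability. Let $\tau^\delta$ be the minimum of $\tau$ and the first time at which $|X'|\vee|X^\delta|>R+1$.

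We have $V(X^\delta_t)\le V(X'_t)+k\cdot(\eta'_t-\eta^\delta_t)$, and postponing a push does not increase its discounted cost. Compare \eqref{regret} with the martingale property for $\eta'$. Since $g$ is locally Lipschitz,
\[
\E\cR([0,\tau^\delta))\le\E\int_0^{\tau^\delta}|g(X^\delta_t)-g(X'_t)|\,dt\le C_R\,\E\int_0^\tau\big(|\eta'|_t-|\eta'|_{t-\delta}\big)dt\le C_R\,\delta\,\E|\eta'|_\tau .
\]
Finally, $\E|\eta'|_\tau\to\E|\eta|_\tau$ by Lemma \ref{stable}.

\smallskip
(ii) Use the threshold rule, which is defined on all of $\R^n$ by the function $d$. Put $D'_t=d(x'+bt+\sigma W_t)$, so that $d(X^\delta)=D'+\eta^{\delta,\nu}$. Each nonzero impulse ends at a point where $d\le C\sqrt\delta$. Each closed time interval of length $\delta$ contains a time at which $d(X^\delta)\ge-C\sqrt\delta$. Hence, on a bounded time interval,
\[
\eta_t^{\delta,\nu}\le\sup_{s\le t}(D'_s)^-+C\sqrt\delta,\qquad \eta_{t+\delta}^{\delta,\nu}\ge\sup_{s\le t}(D'_s)^--C\sqrt\delta-\sup_{|s-s'|\le\delta}|D'_s-D'_{s'}| .
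\]
As $d(x)\ge0$, the process $\eta^{\delta,\nu}$ converges, uniformly and in $L^1$, to $\sup_{s\le t}d^-(x+bs+\sigma W_s)$. On $[0,\tau]$ the optimal control is continuous, keeps $d(X)\ge0$, and acts only in the direction $\nu$ and only when $d(X)=0$. By uniqueness in Skorokhod's lemma, the limit equals $\eta^\nu$ there.

Let $\tau^\delta$ be the minimum of $\tau$ and the first time at which $|X^\delta-X|$ exceeds a small fixed constant. Then Lemma \ref{local} applies on $[0,\tau^\delta)$, and \eqref{upper} and \eqref{Ilimit} give the claim.
\end{proof}

\begin{proof}[Proof of \eqref{limits}]
Fix $R>|X_0|$ and $\eps\in(0,1)$. Let $S_R=R\wedge\inf\{t:|X_t|\ge R\}$, and let $K_\eps$ be the open set where at least two of the $v_\nu$ are less than $\eps$. Theorem \ref{corner} gives
\begin{equation}\label{small}
\lim_{\eps\downarrow0}\E\int_{(0,S_R]}\one_{K_\eps}(X_t)\,d|\eta|_t=0 .
\end{equation}
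The compact set $\overline\cO\cap\{|\cdot|\le R\}$ is covered by $\cO$, $K_\eps$ and finitely many $\eps$-charts. Choose $\varrho>0$ such that the closed ball of radius $2\varrho$ about each of its points lies in a member of this cover, and select that member measurably. Given a stopping time $\rho_0\le S_R$, put
\[
\rho_{i+1}=S_R\wedge\inf\{t\ge\rho_i:|X_t-X_{\rho_i}|\ge\varrho\}.
\]
By continuity, $\rho_i=S_R$ for large $i$. During each step $[\rho_i,\rho_{i+1}]$, the state stays in the member of the cover selected for $X_{\rho_i}$. If that member is $\cO$, the control $\eta$ is constant during the step.

\smallskip
{\it Upper bound.} First let $x\in\cG$ and $\rho_0=0$. Using the Markov property, apply Lemma \ref{steps}(ii) on the steps in charts, and Lemma \ref{steps}(i) on the other steps. Summation and bounded convergence give
\[
\overline w(x)\le(1+\eps)\lambda w(x)+C_R\,\E\int_{(0,S_R]}\one_{K_\eps}(X_t)\,d|\eta|_t+\E\big[e^{-rS_R}\overline w(X_{S_R})\big].
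\]
The middle term vanishes as $\eps\downarrow0$, by \eqref{small}.

In $\cO$ we have $g\le rV-b\cdot DV$. Since $g$ grows quadratically and $DV$ linearly, $|x|^2\le C(1+V(x))$ on $\overline\cO$. So the last term is at most $C\,\E[e^{-rS_R}(1+V(X_{S_R}))]$. This tends to zero as $R\to\infty$, by Proposition \ref{basic}(ii). Hence $\overline w(x)\le\lambda w(x)$.

For general $x$, the point $X_0$ is deterministic and belongs to $\cG$. We have $w(x)=w(X_0)$ and $V(x)=\ell(X_0-x)+V(X_0)$. An impulse to $X_0$ at time zero gives $V_\delta(x)-V(x)\le V_\delta(1,X_0)-V(X_0)$. Thus $\limsup\delta^{-1}(V_\delta(x)-V(x))\le\lambda w(x)$.

\smallskip
{\it Lower bound.} Choose admissible controls with $J(x;\eta^\delta)\le V_\delta(x)+\delta^2$. Fix $t_0\in(0,R)$ and take $\rho_0=t_0\wedge S_R$. By Lemmas \ref{apriori} and \ref{stable}, $\eta^\delta\to\eta$ uniformly on $[t_0/2,R+1]$, in $L^1$. So the stopping time
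\[
\vartheta=\inf\{t\ge t_0/2:|X_t^\delta-X_t|>\varrho/3\}
\]
exceeds $R$ with probability tending to one.

On a step in a chart, the hypothesis of Lemma \ref{local} holds for $[\rho_i\wedge\vartheta,\rho_{i+1}\wedge\vartheta)$. Add the inequalities \eqref{lower} over the steps in charts with $i\le i_0$, and discard the remaining regret, which is nonnegative. Let $\delta\downarrow0$, using \eqref{Ilimit}, and then let $i_0\to\infty$. We obtain
\[
\liminf_{\delta\downarrow0}\frac{V_\delta(x)-V(x)}\delta\ge(1-\eps)\lambda\sum_\nu\E\int_{(\rho_0,S_R]}e^{-rt}\one_{\{X_t\notin K_\eps\}}\alpha_\nu(X_t)\,d\eta_t^\nu .
\]
Let $\eps\downarrow0$, using \eqref{small}, and then $t_0\downarrow0$ and $R\to\infty$. The right side tends to $\lambda w(x)$. This finishes the proof of Theorem \ref{main}.
\end{proof}

\section{Conclusion}

For discounted control of a nondegenerate Brownian motion with coordinatewise proportional costs, under (H1)--(H2), we have found the first order cost of a decision lag and of periodic review. Each is the product of the same function $w$, which comes from the singular control problem, and a constant that comes from a one-dimensional cell problem. The reduction to one dimension is possible because the optimal singular control does not act at corners. The expansions are pointwise in the initial state, and we give no rate for the remainder. State-dependent coefficients, a finite horizon and a fixed impulse cost, all of which are present in \cite{LY}, are not covered.

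\section*{Appendix}

We prove here the two lemmas postponed from Section 2. They use only Proposition \ref{basic}.

\begin{proof}[Proof of Lemma \ref{occupation}]
Let $y\in\cG$ and $v_\nu(y)=0$. If $v_\nu(y+s\nu)=0$ for some $s>0$, then $V(y)=k_\nu s+V(y+s\nu)$ by convexity. A control that starts with this push is then optimal, which contradicts uniqueness. So $\cG\setminus\cO$ lies in the union over $\nu$ of the Borel sets
\[
\{y:\ v_\nu(y)=0,\ \ v_\nu(y+s\nu)>0\text{ for all }s>0\}.
\]
Each of these meets every line parallel to $\nu$ at most once, and is therefore Lebesgue-null. Since $X_t\in\cG$ a.s., it suffices to show that $\E\int_0^T\one_K(X_t)\,dt=0$ for every compact null set $K$. This is an estimate of Krylov's type \cite{Kr}. We give a proof that allows for jumps.

Let $U\supset K$ be a bounded open set, with the volume of a ball of radius $\varrho$. By the Brenier--McCann theorem \cite[Chapters 2 and 4]{Vi}, there is a convex $\varrho$-Lipschitz function $\varphi$ on $\R^n$ whose gradient transports Lebesgue measure on $U$ to Lebesgue measure on the centered ball of radius $\varrho$. It satisfies $\det D^2\varphi=1$ a.e.\ in $U$. Hence $\tr(aD^2\varphi)\ge n(\det a)^{1/n}\one_U$ as measures. After mollification, $\varphi$ is smooth, convex and $\varrho$-Lipschitz, and $\tr(aD^2\varphi)\ge n(\det a)^{1/n}$ on $K$. The jump corrections in It\^o's formula for $\varphi(X)$ are nonnegative, so
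\[
\E\int_0^T\one_K(X_t)\,dt\le C\varrho\,\E\big[|X_T-x|+|b|T+|\eta|_T\big].
\]
We can make $\varrho$ arbitrarily small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{face}]
The reduction to an obstacle problem and the Lipschitz estimate follow the approach of \cite{SS}; see also \cite[Section 4]{CQ}. Write $v=v_\nu$ and $\alpha=\alpha_\nu$. We work in a ball about $x_0$ in which the other $v_\mu$ are bounded away from zero. There $\cO=\{v>0\}$, $\partial_\nu v\ge0$, and $\partial_\nu f=\cL v-\alpha$ in the sense of distributions.

\smallskip
{\it Step 1: the obstacle problem.} For $s>0$ we have $V(\cdot-s\nu)=V+k_\nu s$ on $\{v=0\}$. So the first and second derivatives of these two $C^{1,1}$ functions agree a.e.\ on that set. There, for small $s$,
\[
f(x-s\nu)-f(x)=g(x-s\nu)-g(x)-rk_\nu s\ge-Cs .
\]
On $\{v>0\}$ the left side is nonnegative. Thus $\partial_\nu f\le C$, and so $\cL v\le C$. Also $\cL v\ge-C$, because $v$ is continuous and nonnegative and $\cL v=\alpha$ on $\{v>0\}$. Hence $v\in W^{2,q}_{\rm loc}$ for all $q<\infty$, $Dv=0$ on $\{v=0\}$, and
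\[
\cL v=\alpha\one_{\{v>0\}},\qquad\partial_\nu f=-\alpha\one_{\{v=0\}} .\tag{A.1}
\]

{\it Step 2: $\alpha(x_0)>0$.} Suppose that $\alpha(x_0)\le0$. Since $\partial_\nu\alpha\le-\gamma$, the part $U$ of $\{\alpha<0\}$ in a small ball about $x_0$ is nonempty and connected. Either $x_0\in U$, or $x_0$ is a smooth boundary point of $U$. In $U$ we have $\cL v\le0$, so the strong maximum principle gives $v\equiv0$ or $v>0$ there.

In the first case, monotonicity in the direction $\nu$ gives $v\equiv0$ near $x_0$, contrary to $x_0\in\partial\cO$. In the second case $x_0\in\partial U$, and Hopf's lemma contradicts $Dv(x_0)=0$.

\smallskip
{\it Step 3: the free boundary is a Lipschitz graph.} Let $B_\varrho$ be the ball of radius $\varrho$ about $x_0$, with $\varrho$ small. For $x_1\in B_\varrho\cap\cO$ and a unit vector $z$, consider
\[
\varphi=K\partial_\nu v-\partial_zv+K_1|x-x_1|^2,\qquad K_1=\varrho^{-2}\sup|Dv| .
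\]
This function is nonnegative on the boundary of $B_{2\varrho}\cap\cO$. Inside, $\cL\varphi\le-K\gamma+C<0$ for a large $K$ that does not depend on $x_1$ or $z$. Hence $\varphi(x_1)\ge0$, that is, $|Dv|\le K\partial_\nu v$ in $B_\varrho$. So $v$ is monotone in a cone of directions about $\nu$, and near $x_0$ the set $\{v=0\}$ is a Lipschitz subgraph in the direction $\nu$.

\smallskip
{\it Step 4: smoothness.} We use the theorems of Caffarelli \cite{Ca} and Kinderlehrer and Nirenberg \cite{KN}; see also \cite[Chapter 2]{Fr}. Suppose that $v\ge0$ solves $\cL v=\alpha\one_{\{v>0\}}$ with $\alpha$ smooth and positive, and that $\{v=0\}$ has positive density at a free boundary point. Then, near that point, the free boundary is a smooth hypersurface, and $v$ is smooth up to it from the side $\{v>0\}$.

By Steps 2 and 3 this applies at $x_0$, and the hypersurface is transversal to $\nu$. Write it as $\{d=0\}$, where $d(x)=x\cdot\nu-\phi(x-(x\cdot\nu)\nu)$ and $\phi$ is extended to a smooth function of compact support.

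On $\{d=0\}$ we have $v=0$ and $Dv=0$. So the one-sided Hessian is $D^2v=(\partial_{\nu\nu}v)\,Dd\,Dd^\top$, and (A.1) gives $\frac12\varsigma^2\partial_{\nu\nu}v=\bar\alpha$. Taylor's formula in the direction $\nu$ and the second identity in (A.1) yield
\[
v=\bar\alpha\,(d^+/\varsigma)^2\big(1+O(|d|)\big),\qquad f=\bar\alpha\,d^-\big(1+O(|d|)\big).
\]
This gives \eqref{chart} in a sufficiently small ball $N$.
\end{proof}

\end{document}
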